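# Composite Minimization in Buildings: Finite Length and Strong Convergence without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that in a Euclidean building, proximal point sequences and gradient curves of lower semicontinuous convex functions have length at most a constant times the distance between their endpoints. The constant depends only on the rank and the finite Weyl group, and the building need not be locally compact. We also prove a strong convergence principle in Hadamard spaces that are locally isometric to convex subsets of products of a Euclidean building and a proper Hadamard space. In these spaces, Wan's algorithm for composite minimization with fixed point constraints converges strongly whenever the mappings are Lipschitz pseudo-contractions and a solution exists. Under the usual assumptions, so do proximal splitting for Lipschitz convex functions, the Mann iteration and cyclic projections. Examples show that finite dimension is not enough, and that pseudo-contractivity cannot be weakened to quasi-pseudo-contractivity together with demiclosedness.

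**Keywords**

Hadamard Spaces, Euclidean Buildings, Composite Minimization, Strong Convergence, Self-Contracted Curves, Quasilinearization

## 1. Introduction

A *Hadamard space* is a complete geodesic metric space $(X,d)$ in which

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y)\tag{1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. The space is *proper* if its closed balls $B(x,r)$ are compact. The *quasilinearization* of Berg and Nikolaev [1] is

$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle=\tfrac12\left[d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\right].$$

Let $C\subset X$ be nonempty, closed and convex, and let $f,g$ be convex functions on $C$. We always assume that $h=f+g$ is proper and lower semicontinuous. Given $L$-Lipschitz mappings $T_1,T_2:C\to C$, consider the problem of finding a point of

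$$\Gamma=\operatorname{argmin}_C(f+g)\cap Fix(T_1)\cap Fix(T_2).$$

Let $J_\lambda x$ be the minimizer of $h+d^2(\cdot,x)/(2\lambda)$, where $\lambda>0$, and put

$$K_i=(1-\xi_i)I\oplus\xi_iT_i((1-\eta_i)I\oplus\eta_iT_i),\qquad0<\xi_i<\eta_i<\frac1{1+\sqrt{1+L^2}}.\tag{2}$$

Wan [2] studied the algorithm

$$u_n=J_\lambda x_n,\qquad y_n=(1-\beta_n)x_n\oplus\beta_nK_1u_n,\qquad x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nK_2y_n,\tag{3}$$

with $\alpha_n,\beta_n$ in a compact subinterval of $(0,1)$. It Δ-converges if $\Gamma\ne\varnothing$, each $T_i$ is quasi-pseudo-contractive and each $I-T_i$ is demiclosed at $0$. For strong convergence, [2] also requires demi-compactness of $J_\lambda$ or an error bound.

The same gap occurs throughout the subject. The proximal point algorithm Δ-converges [3]. Its splitting version converges strongly under local compactness [4], and weakly without it [5]. In Hilbert space, strong convergence fails for gradient curves [6], the proximal point algorithm [7], the Mann iteration [8] and alternating projections [9]. This raises the question of which geometry can replace compactness.

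We show that the geometry of Euclidean buildings can. Buildings and their convex subsets include finite products of $\mathbb R$-trees, Bruhat–Tits buildings, asymptotic cones of symmetric spaces of noncompact type [10], and the complexes of subspaces on which Hamada and Hirai [11] run proximal splitting. Many of these spaces have no compact ball of positive radius.

**Definition 1.** A continuous path $\gamma:[0,T]\to X$ is *hull-monotone* if $d(\gamma(t),u)\le d(\gamma(s),u)$ whenever $s\le t$ and $u$ lies in the convex hull of $\gamma([t,T])$.

In $\mathbb R^N$ these are the continuous self-contracted curves, and their length is at most a dimensional constant times their diameter (Manselli and Pucci [12]; see also [13]). Ohta [14] and Lebedeva, Ohta and Zolotov [15] proved rectifiability of bounded self-contracted curves in CAT(0) spaces under additional hypotheses of compactness type. Theorem 1 gives a linear length bound for hull-monotone paths in every Euclidean building. Its constant is independent of the scale and of the amount of branching. No such bound holds in the hyperbolic plane.

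**Definition 2.** A Hadamard space is *locally of building type* if every point is the center of a closed ball of positive radius that is isometric to a convex subset of $Y\times E$. Here $Y$ is a proper Hadamard space and $E$ is a complete Euclidean building, both depending on the point.

This class contains all locally compact Hadamard spaces and all complete Euclidean buildings. It is closed under finite products and under passing to closed convex subsets.

Write $\mathcal S(T)$ for the set of bounded sequences $(u_j)$ with $d(u_j,Tu_j)\to0$.

**Definition 3.** A Lipschitz mapping $T:C\to C$ is *stably quasi-pseudo-contractive* if, for every $(u_j)\in\mathcal S(T)$ and every bounded sequence $(v_j)$,

$$d^2(Tv_j,u_j)\le d^2(v_j,u_j)+d^2(v_j,Tv_j)+o(1).\tag{4}$$

**Remark 1.** For constant sequences, (4) is the inequality defining quasi-pseudo-contractivity in [2]. Every Lipschitz *pseudo-contraction*, meaning that $\langle\overrightarrow{TvTu},\overrightarrow{vu}\rangle\le d^2(v,u)$ for all $u,v$, satisfies (4). To see this, expand the left side and replace $Tu_j$ by $u_j$ at a cost of $o(1)$. The same substitution covers nonexpansive mappings and Lipschitz $k$-strictly pseudononspreading mappings.

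Theorem 4 shows that, in a space locally of building type, (3) converges strongly for stably quasi-pseudo-contractive mappings whenever $\Gamma\neq\varnothing$.

The length bound and the convergence theorem both come from Lemma 4. It says that a path which is almost orthogonal to a flat disc generates a flat disc of one more dimension. In a building this can happen only a bounded number of times.

## 2. Preliminaries and Lemmas

We use the following facts on Hadamard spaces [1] [16]. Quasilinearization is additive in each argument, and

$$|\langle\overrightarrow{xy},\overrightarrow{uv}\rangle|\le d(x,y)d(u,v).\tag{5}$$

Projections onto closed convex sets are nonexpansive. Every bounded sequence $(x_n)$ has a unique *asymptotic center*, namely the minimizer of $\limsup_nd(\cdot,x_n)$. The sequence *Δ-converges* to $p$ if $p$ is the asymptotic center of every subsequence. The resolvent $J_\lambda$ is nonexpansive, $Fix(J_\lambda)=\operatorname{argmin}h$, and

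$$d^2(J_\lambda x,u)\le d^2(x,u)-d^2(x,J_\lambda x)-2\lambda\left(h(J_\lambda x)-h(u)\right).\tag{6}$$

**Lemma 1.** *Fix $y,z\in X$ and $0<t\le1$. Put $x_t=(1-t)z\oplus tx$ and $G(x)=d^2(y,x)-d^2(z,x)$. Then*

$$0\le G(x_t)-tG(x)\le(1-t)d^2(y,z).\tag{7}$$

*Consequently, for all $x,x'\in X$,*

$$\left|\langle\overrightarrow{zy},\overrightarrow{x_tx'_t}\rangle-t\langle\overrightarrow{zy},\overrightarrow{xx'}\rangle\right|\le\tfrac12(1-t)d^2(y,z).\tag{8}$$

*Proof.* The upper bound in (7) follows from (1). We have $d(y,x)\le d(y,x_t)+(1-t)d(z,x)$, so convexity of the square gives

$$d^2(y,x)\le t^{-1}d^2(y,x_t)+(1-t)d^2(z,x).$$

This is the lower bound. Finally, $2\langle\overrightarrow{zy},\overrightarrow{xx'}\rangle=G(x)-G(x')$, which gives (8). □

From now on $E$ is a complete Euclidean building, not necessarily discrete, of rank $N\ge1$ and with finite Weyl group $W\subset O(N)$. Dependence on $W$ includes dependence on $N$. Put $M=|W|$ and $\theta=1/(NM)$. We need only the following standard properties ([10, Sections 3 and 4], [17, Sections 1 and 2]).

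(B1) $E$ is a Hadamard space. Its *apartments* are convex subsets isometric to $\mathbb R^N$, and any two points lie in an apartment.

(B2) Identify an apartment $A$ with $\mathbb R^N$, and let $S_1,\dots,S_M$ be the closed Weyl cones. They have nonempty interior and cover $A$. Call an apartment an *$i$-apartment* if its intersection with $A$ contains a translate of $S_i$. Every nontrivial segment has a nontrivial initial piece lying in an $i$-apartment. There is a nonexpansive retraction $\pi_i:E\to A$ that maps every $i$-apartment isometrically onto $A$.

(B3) Every segment ending at a point $u\in A$ extends to a geodesic ray that stays in $A$ after $u$.

Property (B3) expresses the fact that every point of the spherical building of directions at $u$ has an antipode in each apartment of that building.

A *$k$-disc* is a closed round ball in a $k$-dimensional affine subspace of an apartment. A point is regarded as a $0$-disc of any radius.

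**Lemma 2.** *Let $U\subset A$ be a $k$-disc of radius $\rho$, and let $z\in E$. For some $i$, there is an $i$-apartment containing $z$ and a $k$-disc $V\subset U$ of radius $\theta\rho$. In particular, $d(z,u)=|\pi_iz-u|$ for $u\in V$.*

*Proof.* For each $i$ choose an $i$-apartment $A_i$ containing $z$. Let $u\in A\setminus\{z\}$. By (B3), some ray from $z$ passes through $u$ and continues in $A$, with direction in some $S_i$. Its endpoint at infinity belongs to the boundary of $A_i$. Since $A_i$ is closed, convex and contains $z$, it contains the whole ray. Hence the $A_i$ cover $A$, which settles the case $k=0$.

For $k\ge1$, one of the convex sets $U\cap A_i$ has $k$-volume at least $\operatorname{vol}(U)/M$. Its volume is at most its inradius times its surface area. Its surface area is at most that of $U$, which is $k\operatorname{vol}(U)/\rho$. Its inradius is therefore at least $\rho/(kM)\ge\theta\rho$. □

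The next lemma adapts two ideas from the theory of Nagata dimension [18]: the merging of parallel Weyl cones, and the finite union argument.

**Lemma 3.** *There is $\Lambda=\Lambda(W)\ge1$ with the following property. If $o\in A$, $\delta>0$, and a continuous path is contained in $\bigcup_{i=1}^M\pi_i^{-1}(B(o,\delta))$, then its diameter is at most $\Lambda\delta$.*

*Proof.* **Step 1.** Fix $i$, and let $x_0,\dots,x_m$ satisfy $d(x_{l-1},x_l)\le\delta$ and $\pi_ix_l\in B(o,\delta)$ for all $l$. We show that

$$d(x_0,x_m)\le\Lambda'\delta,\qquad\Lambda'=\Lambda'(W).\tag{9}$$

The polygon through these points is mapped by $\pi_i$ into $B(o,2\delta)$. By (B2) and compactness, it can be cut into finitely many segments, each lying in an $i$-apartment.

Choose a vector $w$, of length depending only on $W$, such that the unit ball about $w$ lies in $S_i$. Put $a=o+2\delta w$. Then $a-\pi_ix\in S_i$ for every $x$ on the polygon. Let $\psi(x)$ be the point at distance $|a-\pi_ix|$ along the ray from $x$ asymptotic to the direction $a-\pi_ix$ of $A$, with $\psi(x)=x$ if $a=\pi_ix$.

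If $x$ lies in an $i$-apartment $A'$, then $\psi(x)=(\pi_i|_{A'})^{-1}(a)$. Thus $\psi$ is constant on each segment, and hence on the polygon. Since $d(x,\psi(x))\le2\delta(|w|+1)$, we obtain (9) with $\Lambda'=4(|w|+1)$.

**Step 2.** Put $\Lambda_0=0$ and $\Lambda_m=2\Lambda_{m-1}+\Lambda'(\Lambda_{m-1}+1)$. We show by induction that a path $\gamma$ covered by $m$ of the closed sets $\pi_i^{-1}(B(o,\delta))$ has diameter at most $\Lambda_m\delta$.

Let $Q$ be the closed set of times at which $\gamma$ lies in the last of these sets. By induction and continuity, the closure of each complementary interval of $Q$ has image of diameter at most $\Lambda_{m-1}\delta$. For $m=1$ there are no such intervals. If $Q$ is empty, we are done.

Otherwise, cut $\gamma$ into finitely many arcs of diameter at most $\delta$. List the first and last time in $Q$ of every arc that meets $Q$. Consecutive listed times give points at distance at most $(\Lambda_{m-1}+1)\delta$. Apply (9) with this number in place of $\delta$, and add the two end intervals. The endpoints of $\gamma$ are then at distance at most $\Lambda_m\delta$. The same holds for every subpath, so we may take $\Lambda=\Lambda_M$. □

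**Lemma 4.** *There is $c=c(W)\in(0,1)$ with the following property. Let $U\subset E$ be a $k$-disc of radius $\rho>0$, and let $Z$ be a continuous path of diameter at least $r>0$. Let $D\ge\rho$ satisfy $d(z,u)\le D$ for all $z\in Z$ and $u\in U$. Suppose that*

$$|\langle\overrightarrow{zz'},\overrightarrow{uu'}\rangle|\le cr\rho\qquad\text{for all }z,z'\in Z,\ u,u'\in U.\tag{10}$$

*Then $k<N$, and for some $z\in Z$ the set $\bigcup_{u\in U}[z,u]$ contains a $(k+1)$-disc of radius $cr\rho/D$.*

*Proof.* Put $e=1/(3\Lambda)$ and $c=\theta^2e/4$. Let $A\supset U$ be an apartment, and let $P$ be the orthogonal projection of $A$ onto the affine span of $U$.

Fix $z_0\in Z$. Lemma 2 gives a $k$-disc $V_0\subset U$ of radius $\theta\rho$ and a point $a\in A$ with $d(z_0,u)=|a-u|$ on $V_0$. For each $z\in Z$, apply Lemma 2 to $V_0$. We obtain an index $i(z)$ and a $k$-disc $V_z\subset V_0$ of radius $b=\theta^2\rho$ that lies with $z$ in an $i(z)$-apartment. Write $\bar z=\pi_{i(z)}z$.

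For $u,u'\in V_z$ we have $\langle\overrightarrow{z_0z},\overrightarrow{uu'}\rangle=(\bar z-a)\cdot(u'-u)$. Taking opposite boundary points of $V_z$ in (10) gives

$$|P\bar z-Pa|\le\frac{cr\rho}{2b}\le er.$$

For $k=0$ this is trivial.

Suppose that $|\bar z-P\bar z|\le er$ for every $z\in Z$. Then every $\bar z$ lies in $B(Pa,2er)$, and Lemma 3 gives $r\le2\Lambda er=2r/3$, which is false. Hence some $z\in Z$ has height $H=|\bar z-P\bar z|>er$. In particular $k<N$.

The cone over $V_z$ with apex $z$ lies in an apartment and is isometric to the Euclidean cone over $V_z$ with apex $\bar z$. Let $v$ be the center of $V_z$, so that $H\le|\bar z-v|\le D$, and put $\varrho=bH/(4D)$. In the affine span of the Euclidean cone, consider the ball of radius $\varrho$ about $v+(\varrho/H)(\bar z-v)$. Each of its points has the form $v+s(\bar z-v)+w$, with $w$ parallel to $V_z$ and

$$0\le s\le\frac{2\varrho}H\le\frac12,\qquad|w|\le\varrho+\frac{\varrho D}H\le\frac b2.$$

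Such a point belongs to the cone. Since $\varrho\ge cr\rho/D$, the proof is complete. □

Call a family $\mathcal S$ of bounded sequences in $X$ *admissible* if it has the following properties.

(S1) If $(u_j)\in\mathcal S$ and $j_i\to\infty$, then $(u_{j_i})_i\in\mathcal S$.

(S2) If $(u_j),(v_j)\in\mathcal S$ and $w_j\in[u_j,v_j]$, then $(w_j)\in\mathcal S$.

(S3) The asymptotic center of every member of $\mathcal S$, viewed as a constant sequence, belongs to $\mathcal S$.

Intersections of admissible families are admissible.

**Lemma 5.** *Let $X$ be a Hadamard space and $K:X\to X$. Suppose that either $K$ is nonexpansive, or $K$ is obtained by (2) from an $L$-Lipschitz stably quasi-pseudo-contractive mapping $T$. Then*

$$d^2(Kv_j,u_j)\le d^2(v_j,u_j)+o(1)\tag{11}$$

*for all $(u_j)\in\mathcal S(K)$ and all bounded $(v_j)$, and $\mathcal S(K)$ is admissible. In the second case, $\mathcal S(K)=\mathcal S(T)$.*

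*Proof.* For nonexpansive $K$, (11) is immediate. In the second case we follow the computation of [2, Lemma 3], keeping the error terms.

Put $y=(1-\eta)v\oplus\eta Tv$. Since $d(Tv,Ty)\le\eta Ld(v,Tv)$, we have

$$\xi(1-\eta L)d(v,Tv)\le d(v,Kv)\le\xi(1+\eta L)d(v,Tv).$$

As $\eta L<1$, this gives $\mathcal S(K)=\mathcal S(T)$. Omitting the index $j$, we get from (1) and (4)

$$d^2(y,u)\le d^2(v,u)+\eta^2d^2(v,Tv)+o(1),$$

$$d^2(y,Ty)\le(1-\eta)d^2(v,Ty)-\eta(1-\eta-\eta^2L^2)d^2(v,Tv).$$

Since $1-2\eta-\eta^2L^2>0$, applying (4) at $y$ yields

$$d^2(Ty,u)\le d^2(v,u)+(1-\eta)d^2(v,Ty)+o(1).$$

By (1), $d^2(Kv,u)\le d^2(v,u)-\xi(\eta-\xi)d^2(v,Ty)+o(1)$. This proves (11).

Property (S1) is clear. For (S2), let $(u_j),(v_j)\in\mathcal S(K)$ and $w_j=(1-t_j)u_j\oplus t_jv_j$. By (1) and (11),

$$d^2(w_j,Kw_j)\le(1-t_j)d^2(w_j,u_j)+t_jd^2(w_j,v_j)-t_j(1-t_j)d^2(u_j,v_j)+o(1)=o(1).$$

For (S3), let $p$ be the asymptotic center of $(u_j)$. By (11), $\limsup d(Kp,u_j)\le\limsup d(p,u_j)$, so $Kp=p$. □

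## 3. Finite Length Theorems

**Theorem 1.** *There is a constant $\kappa=\kappa(W)$ such that every hull-monotone path $\gamma:[0,T]\to E$ satisfies*

$$\operatorname{length}(\gamma)\le\kappa\,d(\gamma(0),\gamma(T)).$$

Zolotov [19] also argues by extracting configurations with controlled angles from a long self-contracted curve. Such configurations of points need not give a contradiction here, because a building may contain infinite equilateral sets. We extract discs from convex hulls instead.

*Proof.* **Step 1. The inductive statement.** Let $H_t$ be the convex hull of $\gamma([t,T])$. For $u\in H_t$, the function $d(\gamma(\cdot),u)$ is nonincreasing on $[0,t]$.

Fix $\varepsilon>0$. For a closed interval $I$, let $\nu(I)$ be the largest number of nonoverlapping subintervals $[s',t']\subset I$ with $d(\gamma(s'),\gamma(t'))\ge\varepsilon$. It is finite by uniform continuity. Put $\ell(I)=\varepsilon(1+\nu(I))$. If $I$ is cut at a point into $I'$ and $I''$, then $\ell(I)\le\ell(I')+\ell(I'')$.

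We prove the following by downward induction on $k$.

$(P_k)$ *For each $a\in(0,1]$ there is $C_k(a)$, depending only on $W,k,a$, such that $\ell([s,t])\le C_k(a)D$ whenever $D\ge\varepsilon$, $d(\gamma(s),\gamma(t))\le D$, and $H_t\cap B(\gamma(t),D)$ contains a $k$-disc $U$ of radius $aD$.*

The statement $(P_{N+1})$ is vacuous. Assume $(P_{k+1})$, and let $s<t$, $D$ and $U$ be as in $(P_k)$. Put $\mu=c\theta a/8$. Choose a $\mu D$-net $F$ of $U$ with at most $m=(3/\mu)^N$ points, and set

$$\Phi(\tau)=\sum_{u\in F}d^2(\gamma(\tau),u),\qquad s\le\tau\le t.$$

Each summand is nonincreasing. Since $\gamma([s,t])\subset B(\gamma(t),D)$, we have $0\le\Phi\le4mD^2$.

**Step 2. A small decrease of $\Phi$ produces a new disc.** Let $s\le\tau<q\le t$, $z=\gamma(q)$ and $r=d(\gamma(\tau),z)>0$. We claim that if

$$\Phi(\tau)-\Phi(q)\le\mu rD,\tag{12}$$

then $H_\tau\cap B(\gamma(\tau),3r/\mu)$ contains a $(k+1)$-disc of radius $2\mu r$.

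Put $Z=\gamma([\tau,q])$. Then $Z\subset B(z,r)$ and $r\le2D$. For $y\in Z$ and $u\in F$, (12) gives $0\le d^2(y,u)-d^2(z,u)\le\mu rD$. Passing from $F$ to $U$ by (5), we obtain

$$|\langle\overrightarrow{zy},\overrightarrow{uu'}\rangle|\le3\mu rD\qquad(y\in Z,\ u,u'\in U).$$

By Lemma 2, a $k$-disc of radius $\theta aD$ inside $U$ lies in an apartment with $z$. Put $D'=\min\{D,r/\mu\}$, and shrink this disc toward $z$ in the ratio $D'/D$. The result is a $k$-disc $V\subset H_\tau\cap B(z,2D')$ of radius $\rho=\theta aD'$. Note that $r\le2D'$, and that $r=\mu D'$ if $D'<D$. Hence (8) gives $|\langle\overrightarrow{zy},\overrightarrow{vv'}\rangle|\le4\mu rD'$ for $y\in Z$ and $v,v'\in V$. By additivity,

$$|\langle\overrightarrow{yy'},\overrightarrow{vv'}\rangle|\le8\mu rD'=cr\rho\qquad(y,y'\in Z,\ v,v'\in V).$$

Lemma 4, with distance bound $4D'$, yields a $(k+1)$-disc of radius $cr\rho/(4D')=2\mu r$. It lies in the convex set $H_\tau\cap B(z,2D')$, and $B(z,2D')\subset B(\gamma(\tau),3r/\mu)$. This proves the claim.

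**Step 3. A stopping time.** Fix $q\in(s,t]$. For $j\ge0$ put $r_j=2^j\varepsilon/3$, and let $\tau_j$ be the first time in $[s,q]$ with $d(\gamma(\tau_j),\gamma(q))\le r_j$. If $\tau_j>s$, this distance equals $r_j$, and so $r_j\le2D$. Let $i$ be the least index such that

$$\tau_i=s\qquad\text{or}\qquad\Phi(\tau_i)-\Phi(q)>\mu r_iD.\tag{13}$$

For $j<i$, Step 2 applies with $\tau=\tau_j$. Also $d(\gamma(\tau_{j+1}),\gamma(\tau_j))\le3r_j$ and $3r_j\ge\varepsilon$. So $(P_{k+1})$ gives

$$\ell([\tau_{j+1},\tau_j])\le C_{k+1}(2\mu^2/3)\,\frac{3r_j}\mu.$$

The arc $\gamma([\tau_0,q])$ has diameter less than $\varepsilon$, so $\ell([\tau_0,q])=3r_0$. Summing the geometric series, we get

$$\ell([\tau_i,q])\le C'r_i,\qquad C'=3+\frac3\mu C_{k+1}(2\mu^2/3).\tag{14}$$

**Step 4. Summation.** Apply Step 3 with $q=t$. As long as $\tau_i>s$, repeat it with $\tau_i$ as the new $q$. By (13), each such round raises $\Phi(q)$ by more than $\mu r_iD\ge\mu\varepsilon D/3$. The process therefore stops, and the radii $r_i$ of these rounds add up to at most $4mD/\mu$. In the final round, either $i=0$ or $r_i=2r_{i-1}$, so $r_i\le4D$. By (14),

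$$\ell([s,t])\le C'(4m/\mu+4)D.$$

This proves $(P_k)$.

**Step 5. Conclusion.** Let $D=d(\gamma(0),\gamma(T))$. If $D=0$, the path is constant. Otherwise take $\varepsilon\le D$ and apply $(P_0)$ with $U=\{\gamma(T)\}$ and $a=1$. For any partition $(t_l)$ of $[0,T]$, continuity gives

$$\varepsilon\sum_l\left\lfloor d(\gamma(t_{l-1}),\gamma(t_l))/\varepsilon\right\rfloor\le\ell([0,T])\le C_0(1)D.$$

Letting $\varepsilon\to0$ proves the theorem with $\kappa=C_0(1)$. □

**Theorem 2.** *Let $C\subset E$ be closed and convex, and let $h:C\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous.*

(a) *If $C_1\supset C_2\supset\cdots$ are nonempty closed convex subsets of $E$, and $x_n$ is the projection of $x_{n-1}$ onto $C_n$, then*

$$\sum_{n=1}^md(x_{n-1},x_n)\le\kappa\,d(x_0,x_m)\qquad\text{for all }m.\tag{15}$$

(b) *Inequality (15) holds for $x_n=J_{\lambda_n}x_{n-1}$, with $x_0\in C$ and arbitrary $\lambda_n>0$.*

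(c) *Every gradient curve $\gamma$ of $h$ satisfies $\operatorname{length}(\gamma|_{[s,t]})\le\kappa\,d(\gamma(s),\gamma(t))$.*

*If $h$ has a minimizer, the trajectories in* (b) *and* (c) *converge strongly, and their total length is at most $2\kappa$ times the distance from the starting point to $\operatorname{argmin}h$. The limit is a minimizer, provided in* (b) *that $\sum\lambda_n=\infty$.*

*Proof.* (a) Let $\gamma$ be the polygon through $x_0,\dots,x_m$. Since the hulls decrease, it suffices to check Definition 1 for times $s\le t$ on one edge $[x_{n-1},x_n]$. The closed convex set

$$Q=\{y:d(y,C_n)\le d(\gamma(t),x_n)\}$$

contains the path from time $t$ onward. Since $d(\gamma(s),C_n)=d(\gamma(s),x_n)$, the projection of $\gamma(s)$ onto $Q$ is $\gamma(t)$. Hence $d(\gamma(t),u)\le d(\gamma(s),u)$ for all $u\in Q$, and Theorem 1 applies.

(b) The point $x_n$ is the projection of $x_{n-1}$ onto $\{h\le h(x_n)\}$, and these sets decrease.

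(c) A gradient curve is continuous, $h\circ\gamma$ is nonincreasing and is finite for $t>0$, and

$$d^2(\gamma(t),u)\le d^2(\gamma(s),u)+2(t-s)\left(h(u)-h(\gamma(t))\right)\qquad(s<t);\tag{16}$$

see [16, Chapter 5]. On the convex hull of the path from time $t$ onward we have $h\le h(\gamma(t))$. Thus $\gamma$ is hull-monotone on every compact interval.

Finally, by (6) and (16), the distance to any minimizer $p$ is nonincreasing along these trajectories. This gives the bound on the total length, and hence convergence. The same inequalities with $u=p$ show that the values tend to $\min h$, using $\sum\lambda_n=\infty$ in (b). Lower semicontinuity completes the proof. □

## 4. Strong Convergence Theorems

Throughout this section $X$ is a Hadamard space locally of building type. Since closed convex subsets inherit this property, we take $C=X$.

The usual proofs of Δ-convergence use Fejér monotonicity with respect to exact solutions. We use it with respect to sequences of approximate solutions, which may have no cluster point.

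**Theorem 3.** *Let $\mathcal S$ be an admissible family, and let $(x_n)\in\mathcal S$ satisfy $d(x_n,x_{n+1})\to0$. Suppose that there are $\varepsilon_n\ge0$ with $\sum\varepsilon_n<\infty$ such that*

$$\limsup_{j\to\infty}\left[d^2(x_{n+1},u_j)-d^2(x_n,u_j)\right]\le\varepsilon_n\tag{17}$$

*for all $n$ and all $(u_j)\in\mathcal S$. Then $(x_n)$ converges strongly.*

*Proof.* **Step 1. The Δ-limit.** Let $p$ be the asymptotic center of $(x_n)$, and let $q$ be that of a subsequence. By (S1), (S3) and (17), both $d(x_n,p)$ and $d(x_n,q)$ converge. Uniqueness of asymptotic centers gives $p=q$. Consequently

$$\liminf_n\left[d^2(x_n,y)-d^2(x_n,p)\right]\ge0\qquad(y\in X).\tag{18}$$

Suppose, for a contradiction, that $R=\lim d(x_n,p)>0$.

**Step 2. Passage to a building.** Identify a ball $B(p,\delta)$ with a closed convex subset of $Y\times E$, and write $p=(y_*,o)$. Fix $t\in(0,1)$ so small that all the points

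$$z_n=(1-t)p\oplus tx_n=(y_n,b_n)$$

lie in this ball. Then $(z_n)\in\mathcal S$, $d(z_n,z_{n+1})\to0$ and $d(z_n,p)\to tR$.

By (7), inequality (18) also holds for $(z_n)$. By projecting onto the ball, it holds for every $y\in Y\times E$. Take $y=(y',o)$, where $y'$ is a cluster point of $(y_n)$. This gives $y'=y_*$. Since $Y$ is proper, $y_n\to y_*$.

If $(z_n)$ converged, taking $y$ to be its limit would give $tR=0$. So $(b_n)$ is not Cauchy. Hence there is $r>0$ such that every $i$ has an index $m_i>i$ with $d(b_i,b_{m_i})\ge r$.

Let $\mathcal S'$ consist of the $E$-components of those members of $\mathcal S$ that lie in $B(p,\delta)$ and whose $Y$-components tend to $y_*$. This family satisfies (S1) and (S2). It contains $(b_n)$ and the constant sequence $o$, and its members lie in $B(o,\delta)$.

**Step 3. An oscillation bound.** Let $(v_j)\in\mathcal S'$ lie in $B(o,s)$, and suppose that $\varphi_n=\lim_jd^2(b_n,v_j)$ exists for every $n$. We claim that

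$$\limsup_n\varphi_n-\liminf_n\varphi_n\le s^2.\tag{19}$$

Let $(u_j)\in\mathcal S$ be a sequence giving rise to $(v_j)$. After passing to a subsequence, $\psi_n=\lim_jd^2(x_n,u_j)$ exists for every $n$. By (17), $(\psi_n)$ converges. Apply (7) with $z=p$, $y=u_j$ and $x=x_n$, and let $j\to\infty$. We obtain

$$0\le\varphi_n+d^2(y_n,y_*)-d^2(z_n,p)-t\left[\psi_n-d^2(x_n,p)\right]\le s^2.$$

Every term other than $\varphi_n$ converges as $n\to\infty$, which proves (19).

**Step 4. Discs of maximal dimension.** Call a sequence $(U_j)$ of $k$-discs of a common positive radius *good* if every selection $v_j\in U_j$ belongs to $\mathcal S'$. Subsequences of good sequences are good, and the constant sequence $\{o\}$ is good with $k=0$. Choose a good sequence with $k\le N$ maximal.

Apply Lemma 2 with $z=o$, shrink the resulting discs toward $o$, and use (S2). This gives $a\in(0,1]$ such that, for every $s\in(0,\delta]$, there is a good sequence of $k$-discs $U_j\subset B(o,s)$ of radius $as$. Fix such a sequence with $3s\le cra$.

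Parametrize the $U_j$ by isometries $\iota_j$ from one Euclidean $k$-ball. By the Arzelà–Ascoli theorem and a diagonal argument, we may assume that for every $n$ the functions $d^2(b_n,\iota_j(\cdot))$ converge uniformly to a function $\varphi_n$. These limits have a common Lipschitz constant and satisfy (19) at each point. By compactness of the ball, $\sup|\varphi_m-\varphi_n|\le2s^2$ for all large $m,n$.

**Step 5. The contradiction.** Let $Z_i$ be the polygon through $b_i,\dots,b_{m_i}$. It has finitely many vertices, and its longest edge tends to $0$ as $i\to\infty$. So for all large $i$ we can choose strictly increasing indices $j_i$ such that

$$|d^2(z,u)-d^2(z',u)|\le3s^2\qquad(z,z'\in Z_i,\ u\in U_{j_i}).$$

It follows that $|\langle\overrightarrow{zz'},\overrightarrow{uu'}\rangle|\le3s^2\le cr\cdot as$ for $z,z'\in Z_i$ and $u,u'\in U_{j_i}$.

Lemma 4, with $D=2\delta$, shows that $k<N$ and gives $(k+1)$-discs $U_i'$ of the common radius $cras/(2\delta)$. Every point of $U_i'$ lies on a segment from $Z_i$ to $U_{j_i}$. Every point of $Z_i$ lies on some $[b_m,b_{m+1}]$ with $m\ge i$. By (S1) and (S2), the sequence $(U_i')$ is good. This contradicts the maximality of $k$, so $R=0$. □

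**Theorem 4.** *Let $f+g$ be proper, convex and lower semicontinuous. Let $T_1,T_2$ be $L$-Lipschitz and stably quasi-pseudo-contractive, for example pseudo-contractive. If $\Gamma\ne\varnothing$ and $\alpha_n,\beta_n$ lie in a compact subinterval of $(0,1)$, then the sequence (3) converges strongly to a point of $\Gamma$.*

*Proof.* By Lemma 5, the family $\mathcal S=\mathcal S(J_\lambda)\cap\mathcal S(T_1)\cap\mathcal S(T_2)$ is admissible. For $p\in\Gamma$, inequalities (1), (6) and (11) give

$$\begin{aligned}d^2(x_{n+1},p)\le{}&d^2(x_n,p)-\alpha_n\beta_nd^2(x_n,u_n)-\alpha_n\beta_n(1-\beta_n)d^2(x_n,K_1u_n)\\&-\alpha_n(1-\alpha_n)d^2(x_n,K_2y_n).\end{aligned}$$

As in [2], it follows that $(x_n)$ is bounded and that its distances to $u_n$, $K_1u_n$, $y_n$, $K_2y_n$ and $x_{n+1}$ tend to $0$. Thus $(x_n)\in\mathcal S(J_\lambda)$, $(u_n)\in\mathcal S(T_1)$ and $(y_n)\in\mathcal S(T_2)$. Since the $T_i$ are Lipschitz, $(x_n)\in\mathcal S$.

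For fixed $n$, apply (11) to $J_\lambda$, $K_1$ and $K_2$ in turn, and use (1). This gives (17) with $\varepsilon_n=0$. By Theorem 3 the sequence converges strongly, and by continuity its limit lies in $\Gamma$. □

The next result uses only the separate resolvents $J^f_\lambda$ and $J^g_\lambda$ of $f$ and $g$. The algorithm and its basic estimate are due to Bačák [4].

**Theorem 5.** *Let $f,g:X\to\mathbb R$ be convex and $L$-Lipschitz, and suppose that $h=f+g$ has a minimizer. Let $\lambda_n>0$ satisfy $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. Then $x_{n+1}=J^g_{\lambda_n}J^f_{\lambda_n}x_n$ converges strongly to a minimizer of $h$.*

*Proof.* Taking $u=x$ in (6) shows that each resolvent moves a point by at most $L\lambda_n$. Adding the two instances of (6) then gives

$$d^2(x_{n+1},u)\le d^2(x_n,u)-2\lambda_n(h(x_n)-h(u))+6L^2\lambda_n^2.\tag{20}$$

Put $a_n=h(x_n)-\min h$. By (20), $(x_n)$ is bounded and $\sum\lambda_na_n<\infty$. Since $|a_{n+1}-a_n|\le4L^2\lambda_n$, we have $\sum|a_{n+1}^2-a_n^2|<\infty$. So $(a_n)$ converges, and its limit is $0$ because $\sum\lambda_n=\infty$.

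The family of bounded minimizing sequences of $h$ is admissible. For (S3), note that an asymptotic center lies in every closed convex set containing a tail of the sequence. Inequality (20) gives (17) with $\varepsilon_n=6L^2\lambda_n^2$, and Theorem 3 applies. □

**Corollary 1.** (a) *If $S:X\to X$ is nonexpansive with a fixed point, $\alpha_n\in[0,1]$ and $\sum\alpha_n(1-\alpha_n)=\infty$, then $x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nSx_n$ converges strongly to a fixed point.*

(b) *Cyclic projections onto finitely many closed convex subsets of $X$ with a common point converge strongly to a common point.*

*Proof.* In (a), $d(x_n,Sx_n)$ is nonincreasing by the triangle inequality, and $\sum\alpha_n(1-\alpha_n)d^2(x_n,Sx_n)<\infty$ by (1). In (b), let $S$ be the product of the projections and $x_n=S^nx_0$. By (6) for indicator functions, the individual projection steps have summable squares.

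In both cases $(x_n)\in\mathcal S(S)$ and $d(x_n,x_{n+1})\to0$. Lemma 5 gives admissibility and (17), so Theorem 3 applies. The limit is a fixed point in (a). It lies in every set in (b), because the individual steps tend to $0$. □

## 5. Conclusion and Remarks

We end with three examples that delimit the results. The first two use spirals in the spirit of [6] [8] [9].

**Example 1 (finite dimension is not enough).** Let $\Omega$ be the Euclidean cone over $[0,\infty)$, with apex $o$ and metric

$$d^2((r,\phi),(r',\phi'))=r^2+r'^2-2rr'\cos\min\{\pi,|\phi-\phi'|\}.$$

This is a two-dimensional Hadamard space. The sectors $\{\phi\ge\phi_0\}$, with the apex included, are convex. So the path $\phi\mapsto(1,\phi)$ is hull-monotone on each compact interval. It is bounded and has infinite length.

Put $\omega(\phi)=e^{-\phi}/10$ and $T(r,\phi)=(r,\phi+\omega(\phi))$. The map $\phi\mapsto\phi+\omega(\phi)$ is increasing and $1$-Lipschitz. Hence $T$ is nonexpansive, and $Fix(T)=\{o\}$.

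Run (3) from $x_0=(1,0)$ with $f=g=0$, $T_1=I$ and $T_2=T$. Then

$$x_{n+1}=(1-t_n)x_n\oplus t_nTv_n,\qquad v_n=(1-\eta_2)x_n\oplus\eta_2Tx_n,$$

where $t_n=\alpha_n\xi_2\ge t_*>0$. Write $x_n=(r_n,\phi_n)$ and $\omega_n=\omega(\phi_n)$. The point $Tv_n$ has radius in $[r_n\cos\omega_n,r_n]$ and angle in $[\phi_n+\omega_n,\phi_n+2\omega_n]$. Plane trigonometry gives

$$r_{n+1}\ge r_n(1-\omega_n^2),\qquad t_*\omega_n/2\le\phi_{n+1}-\phi_n\le1/5.$$

Therefore

$$\sum\omega_n^2\le\frac2{t_*}\sum\omega_n(\phi_{n+1}-\phi_n)\le\frac{2e^{1/5}}{t_*}\int_0^\infty\omega<\infty.$$

Thus $\inf r_n>0$. Since a strong limit would have to be $o$, the sequence does not converge strongly.

**Example 2 (quasi-pseudo-contractivity with demiclosedness is not enough).** Let $E$ be the product of two trees, each consisting of countably many rays with a common origin. This is a building of rank two. It is the Euclidean cone, with apex $o$, over the complete bipartite graph $G$ on the even and odd vertices among $e_0,e_1,\dots$, with edges of length $\pi/2$.

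Let $\sigma:[0,\infty)\to G$ be the unit-speed path through $e_0,e_1,e_2,\dots$. Put $F(\sigma(\phi))=\sigma(\phi+\omega(\phi))$. On every other edge $[e_i,e_j]$, let $F$ run at constant speed from $F(e_i)$ through $e_i$ and $e_j$ to $F(e_j)$. Then $F$ is $2$-Lipschitz. Define

$$T(r,\zeta)=\left((1-\operatorname{dist}_G(\zeta,\sigma))\,r,\ F(\zeta)\right).$$

This map multiplies lengths by at most $3$. It fixes only $o$ and does not increase the distance to $o$. So it is Lipschitz and quasi-nonexpansive.

To check demiclosedness, let $w_j=(r_j,\zeta_j)$ be bounded with $d(w_j,Tw_j)\to0$. Along any subsequence with $\inf r_j>0$, there are $\phi_j$ with $d_G(\zeta_j,\sigma(\phi_j))\to0$ and $\omega(\phi_j)\to0$. Thus $\phi_j\to\infty$. Up to $o(1)$, both coordinates of $w_j$ then lie on rays whose indices tend to infinity. Hence, for every $y\in E$,

$$d^2(w_j,y)\ge d^2(w_j,o)+d^2(o,y)-o(1).$$

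This also holds along subsequences with $r_j\to0$. So $(w_j)$ Δ-converges to $o$, and $I-T$ is demiclosed at $0$.

The cone over two consecutive edges of $\sigma$ is a convex flat half-plane. The iteration (3) with $f=g=0$, $T_1=I$, $T_2=T$ and $x_0=(1,e_0)$ therefore follows the same computation as in Example 1. It Δ-converges but does not converge strongly.

**Example 3 (compactness does not give the length bound).** A half-circle of radius $R$ in the hyperbolic plane is hull-monotone. Indeed, the bisector of two of its points bounds a convex half-plane containing the later point and the rest of the arc. The arc has length $\pi\sinh R$, while its endpoints are at distance $2R$.

Theorem 3 gives a sufficient geometric condition for strong convergence, and we do not claim that it is necessary.

**Question.** Which CAT(0) polyhedral complexes with finitely many shapes satisfy the conclusion of Theorem 3? How does the best constant in Theorem 1 depend on $W$?

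## References

[1] Berg, I.D. and Nikolaev, I.G. (2008) Quasilinearization and Curvature of Aleksandrov Spaces. *Geometriae Dedicata*, **133**, 195-218.

[2] Wan, L.L. (2020) Composite Minimization Problems in Hadamard Spaces. *Journal of Applied Mathematics and Physics*, **8**, 597-608.

[3] Bačák, M. (2013) The Proximal Point Algorithm in Metric Spaces. *Israel Journal of Mathematics*, **194**, 689-701.

[4] Bačák, M. (2014) Computing Medians and Means in Hadamard Spaces. *SIAM Journal on Optimization*, **24**, 1542-1566.

[5] Pischke, N. (2026) Weak Convergence of the Stochastic Proximal Point Method in Metric Spaces. arXiv:2605.20805.

[6] Baillon, J.-B. (1978) Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis*, **28**, 369-376.

[7] Güler, O. (1991) On the Convergence of the Proximal Point Algorithm for Convex Minimization. *SIAM Journal on Control and Optimization*, **29**, 403-419.

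[8] Genel, A. and Lindenstrauss, J. (1975) An Example Concerning Fixed Points. *Israel Journal of Mathematics*, **22**, 81-86.

[9] Hundal, H.S. (2004) An Alternating Projection That Does Not Converge in Norm. *Nonlinear Analysis*, **57**, 35-61.

[10] Kleiner, B. and Leeb, B. (1997) Rigidity of Quasi-Isometries for Symmetric Spaces and Euclidean Buildings. *Publications Mathématiques de l'IHÉS*, **86**, 115-197.

[11] Hamada, M. and Hirai, H. (2021) Computing the nc-Rank via Discrete Convex Optimization on CAT(0) Spaces. *SIAM Journal on Applied Algebra and Geometry*, **5**, 455-478.

[12] Manselli, P. and Pucci, C. (1991) Maximum Length of Steepest Descent Curves for Quasi-Convex Functions. *Geometriae Dedicata*, **38**, 211-227.

[13] Daniilidis, A., David, G., Durand-Cartagena, E. and Lemenant, A. (2015) Rectifiability of Self-Contracted Curves in the Euclidean Space and Applications. *Journal of Geometric Analysis*, **25**, 1211-1239.

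[14] Ohta, S. (2020) Self-Contracted Curves in CAT(0)-Spaces and Their Rectifiability. *Journal of Geometric Analysis*, **30**, 936-967.

[15] Lebedeva, N., Ohta, S. and Zolotov, V. (2021) Self-Contracted Curves in Spaces with Weak Lower Curvature Bound. *International Mathematics Research Notices*, **2021**, 8623-8656.

[16] Bačák, M. (2014) Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin.

[17] Parreau, A. (2000) Immeubles affines: construction par les normes et étude des isométries. *Contemporary Mathematics*, **262**, 263-302.

[18] Lang, U. and Schlichenmaier, T. (2005) Nagata Dimension, Quasisymmetric Embeddings, and Lipschitz Extensions. *International Mathematics Research Notices*, **2005**, 3625-3655.

[19] Zolotov, V. (2018) Sets with Small Angles in Self-Contracted Curves. arXiv preprint.
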